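\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{defi*}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Poi}{Poi}

\title{Sparse Representation Classification via Screening:\\ Consistency Down to Diverging Degree,\\ and a Failure Window near $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Chen, Dong and Priebe gave a condition under which the sparse representation classifier (SRC) with screening is consistent for dense directed stochastic blockmodels on $n$ vertices. We analyze the same algorithm when the expected degree $d$ may diverge arbitrarily slowly. For positive nonsingular connectivity matrices we find three phases. When $d\gg\sqrt{n\log\log n}$, their condition is sufficient and, up to ties, necessary. When $1\ll d\ll\sqrt{n/\log n}$, a different explicit condition is sufficient and, up to ties, necessary. In between, outside a countable family of scales, SRC outputs a class of minimum expected degree whatever the true label is. The orders of both boundaries are therefore sharp. For the symmetric blockmodel we cover every scale, and prove that SRC is consistent if and only if $d\to\infty$, which no classifier can improve.
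\end{abstract}

\section{Introduction}

Sparse representation classification \cite{Wright} writes a test observation approximately as a combination of a few training observations, and returns the class whose share of the combination fits best. It can be applied directly to the rows of an adjacency matrix, with no embedding dimension to choose. Chen et al.\ \cite{Chen} proved consistency of the $\ell1$ version, with nonnegative coefficients, for a family of stochastic blockmodels \cite{Holland}.

Our subject is the faster version of Shen et al.\ \cite{Shen19}, which replaces $\ell1$ minimization by correlation screening \cite{FanLv} and least squares. Their main theorem gives consistency when each class has a larger limiting cosine with itself than with any other class. The journal version \cite{Shen20} states the result for nonnegative coefficients. In all of these theorems the connectivity matrix is fixed, so degrees are of order $n$, and the argument rests on the convergence of pairwise cosines.

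That argument is unavailable once the degree is $O(\sqrt n)$, because two vertices then have a bounded expected number of common neighbors. Sarkar et al.\ \cite{Sarkar} met this obstacle for the common neighbors heuristic, and added a cleaning step for sparser graphs. Classifiers that pool edges by class, such as AngleMin+ \cite{JiangKe}, avoid it and are consistent at diverging degree. We know of no corresponding result for SRC. Its screened set now mixes the classes, and the decision depends on a regression with $n/\log n$ sparse, data-selected columns. We solve this regression asymptotically.

The paper makes the following contributions.
\begin{itemize}
\item We extend the theorem of \cite{Shen19} from degree of order $n$ to degree $\gg\sqrt{n\log\log n}$, prove a converse, and find the criterion at the critical order.
\item We give the criterion for consistency at every diverging degree $\ll\sqrt{n/\log n}$. It holds for some models that violate the condition of \cite{Shen19}.
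\item We show that SRC can fail between these two ranges while succeeding in both. This happens for the model simulated in \cite{Shen19}.
\item We prove that, for the symmetric blockmodel, the unmodified algorithm is consistent whenever any classifier is.
\end{itemize}

\section{Background and Definitions}

Fix $K\ge2$ and a prior $\rho$ on $[K]$ with positive entries. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and ``whp'' for ``with probability tending to one''.

\subsection*{Stochastic Blockmodels}

\begin{defi*}[Sparse Directed Stochastic Blockmodel]
Let $B$ be a fixed nonnegative $K\times K$ matrix with no zero row, and let $p=p_n>0$ satisfy $V=pB\in[0,1]^{K\times K}$. The labels $y,y_1,\dots,y_n$ are independent with law $\rho$. Given the labels, the training rows $a_1,\dots,a_n\in\{0,1\}^n$ and the test row $a\in\{0,1\}^n$ have independent entries, with
\[
\Prob(a_i(j)=1)=V(y_i,y_j),\qquad \Prob(a(j)=1)=V(y,y_j).
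\]
We call $B$ \emph{regular} if it is nonsingular and all its entries are positive.
\end{defi*}

The model of \cite{Shen19} is the case $p=1$. Put
\[
d=np,\qquad \lambda=np^2=\frac{d^2}{n},\qquad D_l=\sum_h\rho_hB_{lh},\qquad M_{kl}=\sum_h\rho_hB_{kh}B_{lh}.
\]
A vertex of class $l$ has expected out-degree $dD_l$. Vertices of classes $k$ and $l$ have about $\lambda M_{kl}$ common out-neighbors on average.

\subsection*{Sparse Representation Classification via Screening}

Algorithm~\ref{alg} is Algorithm 2 of \cite{Shen19}, with the degenerate cases made explicit. It is \emph{consistent} if $\Prob(g_n^{scr}(x)\ne y)\to0$. Our results also hold if $|\cos_l|$ is maximized in the last step.

\begin{algorithm}[h]
\caption{SRC via screening}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_i=a_i/\|a_i\|$, the labels $y_i$, and $x=a/\|a\|$. Zero vectors stay zero.
\STATE \textbf{Screening:} Let $S$ index the $s=\lfloor n/\log n\rfloor$ largest values of $x_i^Tx$, with ties going to the smaller index. Put $\widehat{\mathcal X}=[x_i]_{i\in S}$ and $S_l=\{i\in S:y_i=l\}$.
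\STATE \textbf{Regression:} Put $\hat\beta=\widehat{\mathcal X}^{+}x$ (Moore--Penrose inverse) and $f_l=\sum_{i\in S_l}\hat\beta_ix_i$.
\STATE \textbf{Classification:} Output a class $g_n^{scr}(x)$ that maximizes $\cos_l=\cos\theta(x,f_l)$, where $\cos_l=0$ if $f_l=0$.
\end{algorithmic}
\end{algorithm}

In this notation, the main theorem of \cite{Shen19} asserts consistency for $p=1$ under the condition
\begin{equation}\label{eq:dense}
\frac{M_{kk}}{\sqrt{D_k}}>\frac{M_{kl}}{\sqrt{D_l}}\qquad\text{for all }k\ne l.
\end{equation}

\section{Main Results}

We first describe the three phases for a general blockmodel, and then treat the symmetric blockmodel at all scales. Proofs are in the appendix.

\subsection{The Three Phases}

For $\tau\in(0,\infty]$, let $q_{kl}(\tau)$ be the unique solution $q\ge M_{kl}$ of
\[
q\log(q/M_{kl})-q+M_{kl}=1/\tau .
\]
In particular $q_{kl}(\infty)=M_{kl}$.

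\begin{thm}[Dense phase]\label{thm:dense}
Let $\lambda/\log\log n\to\tau\in(0,\infty]$, and suppose that $B$ is regular or that $\lambda\gg\log n$. Given $y=k$, whp
\[
g_n^{scr}(x)\in\arg\max_l\ q_{kl}(\tau)/\sqrt{D_l}.
\]
Hence for $d\gg\sqrt{n\log\log n}$, SRC is consistent under \eqref{eq:dense}. If an inequality in \eqref{eq:dense} is strictly reversed, its error is at least $\rho_k-o(1)$.
\end{thm}

This contains the theorem of \cite{Shen19}. In much sparser graphs consistency has a different cause. Define
\[
w_{lh}=\frac{\rho_lB_{lh}}{D_l},\qquad \gamma^*_h=\frac1{1+\sum_lw_{lh}},\qquad
\Psi_{kl}=\frac{\big(\sum_h\rho_hB_{kh}\,w_{lh}\gamma_h^*\big)^2}{D_k\sum_h\rho_hB_{kh}\,w_{lh}(1+w_{lh})(\gamma_h^*)^2}.
\]

\begin{thm}[Sparse phase]\label{thm:sparse}
Let $B$ be regular and $1\ll d\ll\sqrt{n/\log n}$. Given $y=k$, we have $\cos_l\to\sqrt{\Psi_{kl}}$ in probability for every $l$. Hence SRC is consistent if
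\begin{equation}\label{eq:sparse}
\Psi_{kk}>\Psi_{kl}\qquad\text{for all }k\ne l.
\end{equation}
If an inequality in \eqref{eq:sparse} is strictly reversed, its error is at least $\rho_k-o(1)$.
\end{thm}

Here every training vector is nearly orthogonal to $x$, yet the class-wise cosines have positive limits. Each out-neighbor $j$ of the test vertex has order $d$ in-neighbors, and the average of their rows has a constant fraction of its norm on coordinate $j$. The regression finds these averages.

\begin{thm}[Intermediate phase]\label{thm:mid}
Let $B$ be regular and $d\gg\sqrt{n/\log n}$.
\begin{enumerate}
\item[(a)] Suppose $d\ll\sqrt{n\log\log n}$, and that for each integer $r\ge2$ the sequence $\lambda^r\log n$ tends to $0$ or to $\infty$. Then whp $g_n^{scr}(x)\in\arg\min_lD_l$.
\item[(b)] If the $\rho_l$ are all equal, the $D_l$ are all equal, and \eqref{eq:dense} holds, then SRC is consistent.
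\end{enumerate}
\end{thm}

Part (a) applies, for example, whenever $d\asymp\sqrt n$. In this phase the largest overlaps lie far in a Poisson tail and depend little on the class, so the division by $\|a_i\|$ decides the screening.

\subsection{Consistency at Every Diverging Degree}

\begin{thm}\label{thm:sym}
Let $\rho_k=1/K$, $B_{kk}=\alpha$ and $B_{kl}=\kappa$ for $k\ne l$, where $\alpha,\kappa>0$ and $\alpha\ne\kappa$. For every sequence $p_n$, SRC via screening is consistent if and only if $np_n\to\infty$. If $np_n\not\to\infty$, no classifier is consistent.
\end{thm}

The theorem covers assortative and disassortative graphs. It does not follow from the three preceding theorems, because it includes the scale $d\asymp\sqrt{n/\log n}$. There our lower bound on the relative margin of the correct class is only of order $(\log n)^{-1/2}$, and the regression must be controlled to higher precision.

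\section{Numerical Examples}

We evaluate the criteria on two models. The numbers come from the formulas above, not from simulation.

\subsection{Success, Failure, and Success Again}

The simulation in \cite{Shen19} takes $\rho=(0.3,0.4,0.3)$, $B_{kk}=0.3$ and $B_{kl}=0.1$. This matrix is regular and satisfies \eqref{eq:dense}. Moreover
\[
D=(0.16,\,0.18,\,0.16),\qquad
\Psi\approx\begin{bmatrix}0.27&0.23&0.19\\0.19&0.32&0.19\\0.19&0.23&0.27\end{bmatrix},
\]
so \eqref{eq:sparse} holds too. Thus SRC is consistent at $d=n^{0.49}$ and at $d=n^{0.51}$. At $d=\sqrt n$ it whp does not output class 2, and its error is at least $0.4-o(1)$.

The same failure occurs when $\lambda\log n\to\infty$ slowly enough, and when $\lambda/\log\log n\to0$ slowly enough. So neither of the orders $\sqrt{n/\log n}$ and $\sqrt{n\log\log n}$ can be improved. Since deleting edges independently changes only $p$, the failure can be removed by discarding most edges at random.

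\subsection{Consistency Without the Dense Condition}

Take $\rho=(1/2,1/2)$ and $B=\left[\begin{smallmatrix}2&1\\2&4\end{smallmatrix}\right]$. Then $M_{11}/\sqrt{D_1}\approx2.04$ and $M_{12}/\sqrt{D_2}\approx2.31$, so SRC is inconsistent on dense graphs. Multiplying a row of $B$ by a positive constant leaves $\Psi$ unchanged. Hence this model has the same $\Psi$ as a symmetric model, and that $\Psi$ satisfies \eqref{eq:sparse} by Lemma~\ref{lem:ineq}. SRC is therefore consistent for $1\ll d\ll\sqrt{n/\log n}$.

\section{Conclusion}

SRC via screening can be consistent at arbitrarily slowly diverging degree, but consistency is not monotone in the density. For a general regular $B$ we have not determined the output at the scales $\lambda\asymp(\log n)^{-1/r}$, $r=1,2,\dots$, or among classes that tie in the criteria. Undirected graphs, and non-regular $B$ with $\lambda=O(\log n)$, are also left open.

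\section*{Appendix: Proofs}

\subsection*{Conventions and Tools}

The letters $c,C$ denote positive constants that may change between occurrences. It suffices to prove each limit along a further subsequence of an arbitrary subsequence, and we use this to split into cases. Unless stated otherwise, $B$ is regular, $d\to\infty$ and $y=k$.

Let $N$ be the support of $a$. Let $N_h$ and $O_h$ be the sets of class $h$ vertices inside and outside $N$; these $2K$ sets are the \emph{cells}. Put $\pi_h=\rho_hB_{kh}$. Whp $|N_h|/d=\pi_h+O(d^{-1/3})$, and for every $t\le n$ the first $t$ indices include $t\rho_h+O(\sqrt{n\log n})$ vertices of class $h$. We condition on labels and a test row with these properties. The training rows remain independent.

Let $c_{ih}$ and $e_{ih}$ count the ones of $a_i$ in $N_h$ and in $O_h$. Put $\bc_i=(c_{ih})_h$ and $d_i=\|a_i\|^2$, and call $c_i=\one^T\bc_i=a_i^Ta$ the \emph{level} of $i$. Screening ranks the vertices by the \emph{score} $c_i\sqrt{d/d_i}$, taken to be $0$ if $d_i=0$. Let $\mathcal U$ be the event that at most $s$ vertices have positive level. Let $P_l$ be the coordinate projection onto the indices of class $l$.

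Besides the Hoeffding and Bernstein inequalities, we use the following facts.
\begin{itemize}
\item If $X$ is a sum of independent variables in $[0,b]$, then $\Prob(X>2\E X+t)\le e^{-t/b}$. We call this the Chernoff bound.
\item A sum of independent Bernoulli variables with means at most $q$ is within total variation distance $q$ of the Poisson law with the same mean \cite{BH}.
\item If $Y_i$ are independent positive semidefinite $m\times m$ matrices with $\|Y_i\|\le b$, then for all $t>0$ \cite[Theorem 5.1.1]{Tropp}
\begin{equation}\label{eq:mc}
\E\Big\|\sum Y_i\Big\|\le\frac{e^t-1}{t}\Big\|\sum\E Y_i\Big\|+\frac{b\log m}{t}.
\end{equation}
\end{itemize}

\subsection*{Reduction of the Regression to $K\times K$ Matrices}

In this subsection $d\gg\log n$ and $\lambda=O(\log n)$. Put $\eta=1/\log n+\sqrt{(\log n)/d}$. Let $b_n=C$ if $d\le n^{1/4}$ and $b_n=C\log n$ otherwise, with $C$ large. Then $b_n/d\ll1/\log n$. By Bernstein's inequality and the bound $\Prob(c_i\ge t)\le(C\lambda)^t/t!$, whp
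\begin{equation}\label{eq:good}
d_i=dD_{y_i}\big(1+O(\sqrt{(\log n)/d})\big)\quad\text{and}\quad c_i\le b_n\qquad\text{for all }i.
\end{equation}
Since $n\lambda=d^2$, we also have
\begin{equation}\label{eq:c2}
\sum_{i\in S}c_i^2\le2\sum_{i\le n}(c_i-\E c_i)^2+Cs\lambda^2=O_P(d^2).
\end{equation}

Write $u_i=a_i/\sqrt{dD_{y_i}}=\bar u_i+z_i$, where $\bar u_i$ is obtained by averaging $u_i$ over each cell. Let $U,\bar U,Z$ be the matrices with these columns for $i\in S$, so that $\bar U^TZ=0$. Put $H=Z^TZ-I$.

Let $\mathcal G$ be the $\sigma$-field generated by all $c_{ih}$ and $e_{ih}$. The set $S$ is $\mathcal G$-measurable. Given $\mathcal G$, the supports of the rows within the cells are independent uniform subsets of prescribed sizes. In particular the $z_i$ are independent and centered.

\begin{lem}\label{lem:gram}
Whp $Z^TZ\succeq I/2$, and $\|Z\|=O_P(1)$. For $\mathcal G$-measurable unit vectors $\bv,\bw$, we have $\|H\bv\|^2=O_P(\eta)$ and $\bw^TH\bv=O_P(\eta)$.
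\end{lem}

\begin{proof}
Condition on $\mathcal G$ and assume \eqref{eq:good}. Split $z_i=z_i'+z_i''$ into its parts on and off $N$, and $Z=Z'+Z''$ accordingly. The indicator of a uniform $e$-subset of $m$ points has covariance at most $(e/m)I$. Hence
\[
\E z_i'z_i'^T\preceq(Cc_i/d^2)I,\qquad \E z_i''z_i''^T\preceq(C/n)I,\qquad\|z_i'\|^2\le Cc_i/d .
\]
Also $\|\bar u_i\|^2=O(b_n^2/d^2+p)$, so the diagonal entries of $H$ are $O(\eta)$.

The off-diagonal entries $z_i^Tz_j$ are centered, are uncorrelated for distinct unordered pairs, and have variance at most $C(1/n+c_ic_j/d^3)$. So the off-diagonal part $H^\circ$ satisfies
\[
\E\|H^\circ\bv\|^2\le C\Big(\frac sn+\frac{b_n}{d^3}\sum_{i\in S}c_i\Big),\qquad
\E(\bw^TH^\circ\bv)^2\le C\Big(\frac1n+\frac{b_n^2}{d^3}\Big).
\]
With \eqref{eq:c2}, this proves the last two claims.

By Cauchy--Schwarz with weights $c_i$,
\[
\|Z'\beta\|^2\le\sum_{j\in N}\Big(\sum_{i\in S}u_i(j)\beta_i\Big)^2\le C\|\beta\|^2\max_{j\in N}\sum_{i\in S}\frac{a_i(j)c_i}{d}.
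\]
The last sum has independent terms in $[0,b_n/d]$ and mean at most $C\sum_Sc_i^2/d^2$. The Chernoff bound and \eqref{eq:c2} give $\|Z'\|=O_P(1)$.

We have $Z^TZ=Z'^TZ'+Z''^TZ''$ and $\|z_i''\|^2=1+o(1)$ uniformly. It remains to show that the off-diagonal part $H''$ of $Z''^TZ''$ satisfies $\E\|H''\|\to0$. First we claim that, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:incoh}
\sum_{j\in S\setminus\{i\}}(z_i''^Tz_j'')^2\le C/\log n\qquad\text{for all }i\in S.
\end{equation}
Given $a_i$, the terms are independent with means at most $C/n$. The number $o_{ij}$ of common ones of $a_i,a_j$ off $N$ satisfies $\Prob(o_{ij}\ge t)\le\binom{d_i}{t}(Cp)^t\le(C\lambda)^t/t!$. So $o_{ij}\le b_n$ except with probability $n^{-8}$. In that case $(z_i''^Tz_j'')^2\le C(o_{ij}-\E o_{ij})^2/d^2\le Cb_n^2/d^2\ll1/\log^2n$. The Chernoff bound for the truncated terms proves \eqref{eq:incoh}.

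Next we decouple, following the treatment of independent columns in \cite{Versh}. If $\mathcal A$ is a uniform random subset of $S$, then $H''$ is four times the average of its $\mathcal A\times(S\setminus\mathcal A)$ block, padded with zeros. Therefore
\[
(\E\|H''\|)^2\le16\max_{\mathcal A}\E\Big\|\sum_{i\in S\setminus\mathcal A}Y_i\Big\|,\qquad Y_i=Z_{\mathcal A}''^Tz_i''z_i''^TZ_{\mathcal A}''.
\]
Given $Z_{\mathcal A}''$, the $Y_i$ are independent and $\|\sum\E Y_i\|\le C\|Z_{\mathcal A}''\|^2/\log n$. Replace $Y_i$ by $0$ when its norm exceeds the bound in \eqref{eq:incoh}. This changes the expected norm of the sum by at most $Cs^2n^{-5}$. Now \eqref{eq:mc} with $t=\frac12\log\log n$, together with $\|Z''\|^2\le2+\|H''\|$, gives
\[
(\E\|H''\|)^2\le\frac{C(2+\E\|H''\|)}{\sqrt{\log n}}+\frac{C}{\log\log n}.
\]
Hence $\E\|H''\|\to0$.
\end{proof}

Let $\bar\bc_l$ and $\bar c_l$ be the means of $\bc_i$ and $c_i$ over $S_l$, taken to be zero if $S_l$ is empty. Define
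\[
\Sigma_l=\frac1{d^2D_l}\sum_{i\in S_l}(\bc_i-\bar\bc_l)(\bc_i-\bar\bc_l)^T,\qquad
T_l=\one^T\Sigma_l\one=\frac1{d^2D_l}\min_t\sum_{i\in S_l}(c_i-t)^2 .
\]
Put $\Sigma=\sum_l\Sigma_l$, $T=\sum_lT_l$, $\Pi=\diag(|N_h|/d)$, and
\[
\gamma=(\Pi+\Sigma)^{-1}\Pi\one,\qquad m_l=\one^T\Sigma_l\gamma,\qquad v_l=\gamma^T\Sigma_l\gamma+\gamma^T\Sigma_l\Pi^{-1}\Sigma_l\gamma .
\]

\begin{lem}\label{lem:red}
Suppose that whp $T>0$ and
\begin{equation}\label{eq:star}
\max_l\ \bar c_l^{\,2}/(d^2p)\le n^{-c}\,T.
\end{equation}
Rescale the $f_l$ to be the class-wise fits of $u=a/\sqrt d$.
\begin{enumerate}
\item[(a)] $u^Tf_l=m_l+o_P(T)$ and $\|f_l\|^2=v_l+o_P(T)$. On $\mathcal U$ both errors are $O_P(\eta T)$.
\item[(b)] A class with $T_l=o_P(T)$ is whp not the output.
\item[(c)] If $\max_l\|\Sigma_l\one\|^2=o_P(T)$ and $T_k\ge(1+c)T_l$ for all $l\ne k$, then whp the output is $k$.
\end{enumerate}
Parts (b) and (c) may be restricted to any event on which their hypotheses hold.
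\end{lem}

\begin{proof}
\emph{An equivalent norm.} Put $G=U^TU$ and $Q=\bar U^T\bar U+I$, so that $G=Q+H$. Lemma~\ref{lem:gram} gives $Q/2\preceq G\preceq O_P(1)Q$ whp. The selected columns are thus linearly independent, and rescaling them does not change the fits. From now on $\hat\beta=G^{-1}U^Tu$ and $f_l=UP_l\hat\beta$.

Define $K\times s$ matrices by $L_{hi}=c_{ih}/(d\sqrt{D_{y_i}})$ and $F_{hi}=e_{ih}/\sqrt{|O_h|dD_{y_i}}$. Then $U^Tu=L^T\one$ and
\[
\|\beta\|_Q^2:=\beta^TQ\beta=\|\beta\|^2+\|\Pi^{-1/2}L\beta\|^2+\|F\beta\|^2 .
\]
Let $\sigma_l(\beta)=\sum_{i\in S_l}\beta_i$. Separating each $e_{ih}$ into its mean and its fluctuation gives
\[
F\beta=\sqrt p\,\Gamma\sigma(\beta)+\Xi\beta,\qquad \Gamma_{hl}=B_{lh}\sqrt{|O_h|/(nD_l)} .
\]
Since $B$ is nonsingular, $\Gamma$ and $\Gamma^{-1}$ are bounded. The columns $\Xi_i$ are defined for all $i\le n$. They are independent, centered, independent of all the $\bc_j$, and satisfy $\E\|\Xi_i\|^4\le Cn^{-2}$. Hence $\|\Xi\|_F^2\le(s\sum_{i\le n}\|\Xi_i\|^4)^{1/2}=o_P(1)$. Also $\|L\|_F=O_P(1)$ by \eqref{eq:c2}. So whp, uniformly in $\beta$,
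\begin{equation}\label{eq:equiv}
c\,(\|\beta\|^2+p\|\sigma(\beta)\|^2)\le\|\beta\|_Q^2\le O_P(1)(\|\beta\|^2+p\|\sigma(\beta)\|^2).
\end{equation}
In particular $P_l$ has operator norm $O_P(1)$ for $\|\cdot\|_Q$.

Let $\bar L$ be obtained from $L$ by replacing each column by its class mean, and let $\tilde L=L-\bar L$. Then $\tilde LP_l\tilde L^T=LP_l\tilde L^T=\Sigma_l$. Since $\bar LP_l\beta=\sigma_l(\beta)\bar\bc_l/(d\sqrt{D_l})$, \eqref{eq:star} and \eqref{eq:equiv} give
\begin{equation}\label{eq:lin}
\|\bar LP_l\beta\|\le n^{-c}\sqrt T\|\beta\|_Q,\qquad|\one^TLP_l\beta|\le(\sqrt{T_l}+n^{-c}\sqrt T)\|\beta\|_Q .
\end{equation}

\emph{Part (a).} We compare $\hat\beta$ with $\beta^0=\tilde L^T\gamma$. This vector satisfies $\sigma(\beta^0)=0$, $LP_l\beta^0=\Sigma_l\gamma$, $\|P_l\beta^0\|^2=\gamma^T\Sigma_l\gamma$ and $L\beta^0=\Pi(\one-\gamma)$. The vector $\gamma$ minimizes $(\one-\gamma)^T\Pi(\one-\gamma)+\gamma^T\Sigma\gamma$. Comparison with $0$ gives $\|\gamma\|\le C$, and comparison with $\one$ gives $\|\beta^0\|_Q^2\le(1+\|\Xi\|^2)T$.

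Put $\epsilon=n^{-c}+\max_l\|\Xi P_l\beta^0\|/\sqrt T=o_P(1)$. On $\mathcal U$, the set $S$ and the vector $\beta^0$ are functions of the $\bc_i$ alone. A second moment bound given the $\bc_i$ then yields $\|\Xi P_l\beta^0\|^2=O_P(T/n)$, so $\epsilon=O_P(n^{-c})$ on $\mathcal U$. It therefore suffices to bound both errors by $O_P((\epsilon+\eta)T)$.

We have $Q\beta^0=\tilde L^T\gamma+L^T(\one-\gamma)+F^T\Xi\beta^0$. So $\delta=\hat\beta-\beta^0$ satisfies
\[
G\delta=\psi-H\beta^0,\qquad\psi=\bar L^T\gamma-F^T\Xi\beta^0,\qquad|\psi^T\beta|\le C\epsilon\sqrt T\|\beta\|_Q\ \text{ for all }\beta.
\]
Multiplying by $\delta^T$ and using Lemma~\ref{lem:gram} gives $\|\delta\|_Q=O_P((\epsilon+\sqrt\eta)\sqrt T)$. For a $\mathcal G$-measurable $\bw$ with $\|\bw\|_Q=O_P(\sqrt T)$, the same lemma gives the finer bound
\begin{equation}\label{eq:fine}
\bw^TQ\delta=\bw^T\psi-\bw^TH\beta^0-(H\bw)^T\delta=O_P((\epsilon+\eta)T).
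\end{equation}
Now $u^Tf_l=m_l+\one^TLP_l\delta$. The last term is \eqref{eq:fine} with $\bw=Q^{-1}P_lL^T\one$, which is admissible by \eqref{eq:lin}. Next, with $\bv=P_l\beta^0$,
\[
\|f_l\|^2=v_l+\|\Xi\bv\|^2+\bv^TH\bv+2\bv^TQP_l\delta+2(H\bv)^TP_l\delta+\|UP_l\delta\|^2 .
\]
The term $\bv^TQP_l\delta$ is \eqref{eq:fine} with $\bw=Q^{-1}P_lQ\bv$, which is admissible by \eqref{eq:equiv}. The other error terms are $O_P((\epsilon+\eta)T)$ by Lemma~\ref{lem:gram} and the bound on $\|\delta\|_Q$.

\emph{Part (b).} Since $\|u\|^2\to D_k$, applying \eqref{eq:lin} to $P_l\hat\beta$ gives
\begin{equation}\label{eq:upper}
\cos_l^2\le C(T_l+n^{-c}T).
\end{equation}
The vector $\beta=\tilde L^T\one$ has $u^TU\beta=T$ and, by \eqref{eq:equiv}, $\|U\beta\|^2=O_P(T)$. So the projection $f=\sum_lf_l$ of $u$ satisfies $T=O_P(\|f\|^2)$. Some class $j$ has $u^Tf_j\ge\|f\|^2/K$, and $\|f_j\|=O_P(\|f\|)$ by \eqref{eq:equiv}. Thus $\cos_j>0$ and $T=O_P(\cos_j^2)$. With \eqref{eq:upper}, this proves (b).

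\emph{Part (c).} Here $\one-\gamma=(\Pi+\Sigma)^{-1}\Sigma\one=o_P(\sqrt T)$ and $\|\Sigma_l\|=O_P(1)$. So $m_l$ and $v_l$ both equal $T_l+o_P(T)$. Fix a small $t>0$. For classes with $T_l\ge tT$, which include $k$, part (a) gives $\|u\|\cos_l=(1+o_P(1))\sqrt{T_l}$. The remaining classes lose to $k$ by \eqref{eq:upper}.
\end{proof}

\subsection*{The Screened Set near Degree $\sqrt n$}

Put $\mu_l=(\pi_hB_{lh})_h$, so that $\one^T\mu_l=M_{kl}$. Put $\nu_l(r)=n\rho_l\Prob(\Poi(\lambda M_{kl})=r)$.

\begin{lem}\label{lem:poi}
Let $c/\log n\le\lambda\le C\log n$. Whp the following hold.
\begin{enumerate}
\item[(a)] All levels are $O(\log n)$, and the score of each $i$ is $c_i/\sqrt{D_{y_i}}+O(n^{-c})$. Uniformly in $\bv$, the number of class $l$ vertices with $\bc_i=\bv$ is $n\rho_l\prod_h\Prob(\Poi(\lambda\mu_l(h))=\bv(h))+O(n^{1-c})$. The number at level $r$ is $\nu_l(r)+O(n^{1-c})$.
\item[(b)] If the $D_l$ are equal, there are random $r_0\ge0$ and $\vartheta\in[0,1]$, not depending on $l$, such that $S_l$ contains all class $l$ vertices above level $r_0$, none below it, and $\vartheta\nu_l(r_0)+O(n^{1-c})$ at level $r_0$. We may take $r_0=0$ exactly on $\mathcal U$.
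\end{enumerate}
\end{lem}

\begin{proof}
Here $d=n^{1/2+o(1)}$. Part (a) follows from \eqref{eq:good}, Poisson approximation of the independent binomials $c_{ih}$, and Hoeffding's inequality with a union bound.

In (b), the score estimate shows that higher levels are selected first. Level $0$ is selected in order of index. By Hoeffding's inequality, for all $t$ the first $t$ indices include $(t/n)\nu_l(0)+O(n^{1-c})$ class $l$ vertices of level $0$. This settles the case $r_0=0$.

A positive level is selected in increasing order of $d_i-c_i$. This variable is independent of $c_i$, and is a sum of independent Bernoulli variables with total mean $dD_1+O(\log n)$. The laws $\Poi(t)$ and $\Poi(t')$ are within total variation distance $|\sqrt t-\sqrt{t'}|$, so $d_i-c_i$ is within $n^{-c}$ of $\Poi(dD_1)$. Hence, uniformly in $r$ and $t$, the number of class $l$ vertices with $c_i=r$ and $d_i-c_i\le t$ is $\nu_l(r)\Prob(\Poi(dD_1)\le t)+O(n^{1-c})$. The atoms of $\Poi(dD_1)$ are $O(d^{-1/2})$, so ties are absorbed in the error term.
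\end{proof}

In this range $d^2p=n^{1/2+o(1)}$, so \eqref{eq:star} holds as soon as $T\ge n^{-o(1)}$. We obtain lower bounds on $T$ from the following observation:
\begin{equation}\label{eq:two}
\text{if $S_l$ has at least $m$ vertices at each of two levels, then }d^2T\ge cm.
\end{equation}

\subsection*{Theorem~\ref{thm:dense}}

\begin{proof}
Suppose first that $\lambda\gg\log n$, with $B$ not necessarily regular. This case is a uniform version of the computation in \cite{Shen19}. By Bernstein's inequality, whp every score equals $\lambda(M_{ky_i}/\sqrt{D_{y_i}}+o(1))$. As $s\ll n$, only maximizing classes are selected. Their scores are positive because $M_{kk}>0$. So the projection of $x$ is nonzero and some selected class has $\cos_l>0$, while unselected classes have $\cos_l=0$.

Now let $\lambda=O(\log n)$, and put $I_l(q)=q\log(q/M_{kl})-q+M_{kl}$. We have $s=ne^{-\lambda(1/\tau+o(1))}$. By Stirling's formula, for fixed $q\ge M_{kl}$, both $\sum_{r\ge q\lambda}\nu_l(r)$ and $\sum_{r\ge q\lambda}r^2\nu_l(r)$ equal $ne^{-\lambda(I_l(q)+o(1))}$.

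Let $l$ be a class that is not a maximizer, and fix $t$ strictly between $q_{kl}(\tau)/\sqrt{D_l}$ and the maximum. A maximizing class $j$ has more than $s$ vertices with score at least $t\lambda$. Indeed, either $t\sqrt{D_j}<M_{kj}$, and almost the whole class qualifies, or $I_j(t\sqrt{D_j})<1/\tau$. So every selected score is at least $t\lambda$. Since $t\sqrt{D_l}>q_{kl}(\tau)$, Lemma~\ref{lem:poi} gives
\[
d^2T_l\le C\sum_{i\in S_l}c_i^2\le se^{-c\lambda}+O(n^{1-c}).
\]

For a lower bound on $T$, now let $j$ be a class with $|S_j|\ge s/K$. Let $r$ be the larger of $\lceil\lambda M_{kj}\rceil$ and the lowest level in $S_j$. Then $\sum_{r'\ge r}\nu_j(r')\ge cs$, which forces $r=O(\lambda)$. Consecutive terms of this sum have ratio at most $r/(r+1)$, so $\nu_j(r)\ge cs/\lambda$. Both $\nu_j(r+1)$ and $\nu_j(r+2)$ are at least $c\nu_j(r)$, and these two levels of class $j$ are fully selected. By \eqref{eq:two}, $d^2T\ge cs/\lambda$. Thus $T\ge n^{-o(1)}$ and $T_l\ll T$, and Lemma~\ref{lem:red}(b) excludes $l$.
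\end{proof}

\subsection*{Theorem~\ref{thm:sparse}}

\begin{proof}[Proof when $d\gg\log n$]
We have $\sum_ic_i=O_P(d^2)=o_P(s)$. So whp $S$ contains every vertex of positive level and the first $s/2$ indices. Hence $|S_l|\ge cs$ and $\bar c_l=O_P(d^2/s)$. Since $\lambda\to0$, Chebyshev's inequality gives $d^{-2}\sum_{y_i=l}\bc_i\bc_i^T\to\rho_l\diag(\mu_l)$ in probability. Centering changes this by $O_P(d^2/s)$. Therefore $\Sigma_l\to\diag(\pi_hw_{lh})$ and $\gamma\to\gamma^*$, and
\begin{equation}\label{eq:limits}
m_l\to\sum_h\pi_hw_{lh}\gamma_h^*,\qquad v_l\to\sum_h\pi_hw_{lh}(1+w_{lh})(\gamma_h^*)^2 .
\end{equation}
Also $T$ has a positive limit and $\bar c_l^{\,2}/(d^2p)=O_P(p\log^2n)$, so \eqref{eq:star} holds. Lemma~\ref{lem:red}(a) and $\|u\|^2\to D_k$ finish the proof.
\end{proof}

When $d=O(\log n)$, the selected columns may be linearly dependent, and we need a different argument. Let $S^+$ be the set of vertices of positive level, and put $S^+_j=\{i:a_i(j)=1\}$ for $j\in N$. Whp the $S_j^+$ are disjoint, because $n\lambda^2\to0$. By Bernstein's inequality, whp $S_j^+$ has $d(\rho_lB_{lh}+o(1))$ members of class $l$, uniformly in $j\in N_h$. In particular $|S^+|=O(d^2)$.

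Condition on the restrictions of all rows to $N$, with these properties. This determines $S^0=S\setminus S^+$. The restrictions $\xi_i$ of the rows to the complement of $N$ still have independent Bernoulli entries. Let $J$ be the matrix of the nonzero columns $x_i$, $i\in S^0$, and put $R=JJ^+$ and $R_l=JP_lJ^+$.

\begin{lem}\label{lem:junk}
If $(\log n)^{1/5}\le d\le C\log n$, then $\|R_l\|_F^2=o_P(n)$, and whp $\|R_l\|\le n^{o(1)}$.
\end{lem}

\begin{proof}
Whp all degrees are at most $C\log n$. Since $sp=O(1)$, whp each row of $J$ has $O(\log n/\log\log n)$ nonzero entries. Cauchy--Schwarz then gives $\|J\|^2=O(\log n/\log\log n)$. It suffices to show that $\|J^+\|_F^2=O_P(s)$ and that whp $\|J^+\|\le n^{o(1)}$.

Call a coordinate \emph{private} to a column if that is the only column of $J$ which is nonzero there. Given any set of columns, each coordinate is missed by all the remaining columns independently, with probability at least some constant $\delta_0\in(0,1/2]$. Let $t_i$ count the private coordinates of column $i$. Split $J$ into $J_1$, where $t_i\ge1$, and $J_0$, where $t_i=0$.

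Let $\Lambda$ have one row for each column $i$ of $J_1$, equal to $\sqrt{d_i}/t_i$ on the private coordinates of $i$ and to zero elsewhere. Then $\Lambda J\beta$ is the part of $\beta$ indexed by $J_1$. The rows of $\Lambda$ are orthogonal, with squared norms $d_i/t_i$, so $\|\Lambda\|^2\le C\log n$. Given $d_i$, the variable $t_i$ dominates $\mathrm{Bin}(d_i,\delta_0)$. Hence $\E[d_i/(1+t_i)]\le1/\delta_0$ and $\|\Lambda\|_F^2=O_P(s)$. By the minimum norm property, the two blocks of $J^+$ are
\[
\Lambda R\qquad\text{and}\qquad J_0^+(I-J_1\Lambda)R ,
\]
where $\|I-J_1\Lambda\|=O(\log n)$. It remains to show that $\|J_0^+\|_F^2=O_P(s/\log^2n)$ and that whp $\|J_0^+\|\le n^{o(1)}$.

Join two columns of $J_0$ if their supports meet. Different components of this graph have disjoint supports. Consider the Gram matrix of a component with $m$ columns. The product of its nonzero eigenvalues is a sum of nonnegative principal minors, and each such minor is an integer divided by a product of degrees. So this product is at least $(C\log n)^{-m}$. The eigenvalues sum to $m$, so any subfamily has product at most $e^m$. Hence the pseudoinverse of the component has squared Frobenius norm at most $(C\log n)^m$.

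We now count components. Fix $m\le\log n$ distinct indices in $S^0$ and expose their columns in order. Let $\mathrm{old}_t$ and $\mathrm{new}_t$ count the nonzero coordinates of the $t$th column inside and outside the union of the earlier supports. At least $\sum_t(\mathrm{new}_t-\mathrm{old}_t)$ coordinates lie in exactly one of the $m$ supports. So the conditional probability that none of these columns has a private coordinate is at most $\prod_t(1-\delta_0)^{\mathrm{new}_t}2^{\mathrm{old}_t}$. Given earlier columns of degree at most $C\log n$, the two counts are independent, and
\[
\E(1-\delta_0)^{\mathrm{new}_t}\le e^{-cd},\qquad\E\big[2^{\mathrm{old}_t};\ \mathrm{old}_t\ge1\big]\le Cp\log^2n .
\]
A connected set can be ordered so that $\mathrm{old}_t\ge1$ for all $t\ge2$. So the expected number of connected $m$-sets of columns of $J_0$, with degrees at most $C\log n$, is at most
\[
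s^me^{-cdm}(Cp\log^2n)^{m-1}\le se^{-c'dm}
\]
for a constant $c'>0$.

It follows that whp every component has fewer than $m_0=\lceil2\log n/(c'd)\rceil$ columns. Then $\|J_0^+\|^2\le(C\log n)^{m_0}=n^{o(1)}$. By Markov's inequality, $\|J_0^+\|_F^2=O_P\big(s\sum_{m\ge1}(Ce^{-c'd}\log n)^m\big)=o_P(s/\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse} when $d=O(\log n)$]
Rescale the $f_l$ to be fits of $a$. For $i\in S^+$ let $\beta_i$ be the coefficient of $a_i$, and put $\xi=\sum_{S^+}\beta_i\xi_i$. We partial out $J$ as in \cite{FW}. Its columns vanish on $N$, so their minimum norm coefficients are $-J^+\xi$. Thus
\[
f_l=\sum_{i\in S^+,\,y_i=l}\beta_ia_i-R_l\xi,
\]
and $\beta$ minimizes
\begin{equation}\label{eq:obj}
\sum_{j\in N}\Big(1-\sum_{i\in S_j^+}\beta_i\Big)^2+\|\xi\|^2-\xi^TR\xi .
\end{equation}
Whp the $\xi_i$, $i\in S^+$, have disjoint supports, because $d^4\lambda\to0$. Whp their sizes are $d(D_{y_i}+o(1))$ uniformly. Let $\Omega$ be the union of these supports.

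If $d\le(\log n)^{1/5}$, the expected number of incidences between $\Omega$ and the columns of $J$ is $O(d^2s\lambda)=O(d^4/\log n)\to0$. So whp $R\xi=R_l\xi=0$ for every $\beta$.

Otherwise, let $A$ be $R$ or $R_l^TR_l$. It is independent of $(\xi_i)_{i\in S^+}$, and whp $\|A\|_F^2\le n^{1+o(1)}$ by Lemma~\ref{lem:junk}. Coordinates lie in $\Omega$ independently, each with probability $O(d^3/n)$. Given $A$, the sum of $A_{jj'}^2$ over distinct $j,j'\in\Omega$ therefore has mean at most $n^{-1+o(1)}$. So whp, uniformly in $\beta$,
\begin{equation}\label{eq:diag}
\xi^TA\xi=\sum_{i\in S^+}\beta_i^2\sum_j\xi_i(j)A_{jj}+O(n^{-1/3})\|\beta\|^2 .
\end{equation}
The diagonal entries of $R$ lie in $[0,1]$ and sum to at most $s$. The Chernoff bound gives $\max_{i\in S^+}\sum_j\xi_i(j)R_{jj}=O(\sqrt d)$ whp.

In both cases, the last two terms of \eqref{eq:obj} equal $\sum_i\tilde d_i\beta_i^2$ up to a quadratic form of norm $O(n^{-1/3})$, where $\tilde d_i=d(D_{y_i}+o(1))$ uniformly. Without that form the problem separates over $j$. Hence, uniformly over $j\in N_h$ and $i\in S_j^+$,
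\[
\beta_i=\frac{1/\tilde d_i}{1+\sum_{i'\in S_j^+}1/\tilde d_{i'}}+O(n^{-1/4})=\frac{\gamma_h^*+o(1)}{dD_{y_i}} .
\]
In the second case take $A=R_l^TR_l$. The sum $\sum_{i\in S^+}\sum_j\xi_i(j)A_{jj}$ has conditional mean $O(d^2p\|R_l\|_F^2)=o_P(d^3)$, so \eqref{eq:diag} gives $\|R_l\xi\|^2=o_P(d)$.

The remaining part of $f_l$ equals $w_{lh}\gamma_h^*+o(1)$ on $N_h$. Off $N$, its squared norm is $d\sum_h\pi_hw_{lh}(\gamma_h^*)^2+o(d)$. So $a^Tf_l/d$ and $\|f_l\|^2/d$ converge to the two limits in \eqref{eq:limits}, as required.
\end{proof}

\subsection*{Theorem~\ref{thm:mid}}

\begin{proof}
We start with an observation for $1/\log n\ll\lambda\ll\log\log n$. Suppose that a class $j$ and a level $r$ satisfy
\begin{equation}\label{eq:quant}
\sum_{r'>r}\nu_j(r')\le Cs,\qquad\sum_{r'\ge r}\nu_j(r')\ge cs .
\end{equation}
Then $r\ge1$, since $\lambda\log n\to\infty$. Also $r\gg\lambda$, since $1\le r=O(\lambda)$ would make the first sum at least $ne^{-O(\lambda)}\gg s$. So $\nu_l(r'+1)/\nu_l(r')\to0$ for every class $l$, uniformly in $r'\ge r$. In particular $\nu_j(r)\ge cs$. The second inequality forces $r=O(\log n)$, so $\nu_j(r+3)\ge n^{1-o(1)}$.

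\emph{Part (a).} Among the classes of minimum degree, let $j$ have the largest $M_{kj}$. Let $r$ be the largest integer with $\sum_{r'\ge r}\nu_j(r')\ge2s$, so that \eqref{eq:quant} holds. By Lemma~\ref{lem:poi}, every selected score is at least $r/\sqrt{D_j}-o(1)$. Let $D_l>D_j$. Then each class $l$ vertex with such a score has level at least $r_1=\lceil(1+c)r\rceil\ge r+1$. Consequently
\begin{equation}\label{eq:loser}
d^2T_l\le C\sum_{i\in S_l}(c_i-r_1)^2\le C\nu_l(r_1+1)+O(n^{1-c}).
\end{equation}
Along a subsequence, $r$ is constant or tends to infinity.

If $r$ is constant, then $\lambda\to0$ and $\lambda^{r+1}\log n=O(1)$. By hypothesis $\lambda^{r+1}\log n\to0$, so only $o(s)$ vertices lie above level $r$. No selected vertex lies below level $r$. Some class thus has at least $s/(2K)$ selected vertices at level $r$, and its level $r+1$ is fully selected. By \eqref{eq:two}, $d^2T\ge cn\lambda^{r+1}$, whereas \eqref{eq:loser} gives $d^2T_l=O(n\lambda^{r+2})$.

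If $r\to\infty$, then
\[
\nu_l(r_1)/\nu_j(r+3)\le C^r(\lambda/r)^{r_1-r-3}\to0 .
\]
Each class $j'$ of minimum degree has $\nu_{j'}(r+2)\le C\nu_j(r+2)\ll s$, by the choice of $j$ and because $r\gg\lambda$. So only $o(s)$ vertices have score at least $(r+2)/\sqrt{D_j}-o(1)$. Levels $r+2$ and $r+3$ of class $j$ are therefore fully selected, and $d^2T\ge c\nu_j(r+3)$.

In both cases $T\ge n^{-o(1)}$ and $T_l\ll T$. Lemma~\ref{lem:red}(b) excludes $l$.

\emph{Part (b).} Now \eqref{eq:dense} says that $M_{kk}>M_{kl}$ for $l\ne k$. The number $q_{kl}(\tau)$ is strictly increasing in $M_{kl}$, so Theorem~\ref{thm:dense} covers all subsequences with $\tau>0$. We may thus assume $\lambda\ll\log\log n$.

The level $r_0$ of Lemma~\ref{lem:poi}(b) satisfies \eqref{eq:quant} for some class. Hence $r_0\ge1$, $r_0\gg\lambda$, and $T\ge n^{-o(1)}$ by \eqref{eq:two}. For all $r\ge r_0$ and $l\ne k$,
\begin{equation}\label{eq:lr}
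\nu_k(r)/\nu_l(r)=e^{-\lambda(M_{kk}-M_{kl})}(M_{kk}/M_{kl})^r\ge1+c .
\end{equation}
The quantity $\min_t\sum_rn_r(r-t)^2$ is monotone and homogeneous in the weights $n_r$. By Lemma~\ref{lem:poi}(b), $T_k\ge(1+c)T_l-O(n^{-c})$. Since $T\ge n^{-o(1)}$, this gives $T_k\ge(1+c)T_l$ with a smaller $c$. Finally,
\[
\|\Sigma_l\|\le\frac C{d^2}\Big(s\sum_{i\le n}c_i^4\Big)^{1/2}=O_P\bigg(\sqrt{\frac{\lambda^{-1}+\lambda^2}{\log n}}\bigg)=o_P(1).
\]
So $\|\Sigma_l\one\|^2\le\|\Sigma_l\|T_l=o_P(T)$, and Lemma~\ref{lem:red}(c) applies.
\end{proof}

\subsection*{Theorem~\ref{thm:sym}}

Rescale $B$ and $p$ so that $\alpha+(K-1)\kappa=1$. Then $B$ is regular and doubly stochastic, $D_l=1/K$, $w_{lh}=B_{lh}$ and $\gamma_h^*=1/2$. For any class $j$ and $t\ge0$, put
\[
b_{jh}=1+\frac t2B_{kh}-t\,1_{\{j=k\}},\qquad
\hat m_j(t)=\sum_hB_{kh}B_{jh}b_{jh},\qquad
\hat v_j(t)=\sum_hB_{kh}B_{jh}(1+B_{jh})b_{jh}^2 .
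\]
From now on $l\ne k$ and $\Delta=(\alpha-\kappa)^2$. Direct computation gives
\[
\hat m_k(t)-\hat m_l(t)=\Delta-t\big(\hat m_k(0)-\Delta(\alpha+\kappa)/2\big).
\]
Since $\hat m_k(0)\ge\Delta$ and $\alpha+\kappa\le1$, the set of $t\ge0$ with $\hat m_k(t)\ge\hat m_l(t)$ is an interval $[0,t_0]$ with $t_0\le2$.

\begin{lem}\label{lem:ineq}
Uniformly on $[0,t_0]$, we have $\hat v_l/\hat m_l^2-\hat v_k/\hat m_k^2\ge c$. In particular, taking $t=0$, condition \eqref{eq:sparse} holds.
\end{lem}

\begin{proof}
Put $\Theta_j=\sum_hB_{kh}B_{jh}/(1+B_{jh})$, so that $\Theta_k-\Theta_l=\Delta/((1+\alpha)(1+\kappa))$. Cauchy--Schwarz gives $\hat v_l/\hat m_l^2\ge1/\Theta_l$. The numbers $(1+B_{kh})b_{kh}$ take one value at $h=k$ and another at all $h\ne k$. The difference of these values is $(\alpha-\kappa)(1-\frac t2(1-\alpha-\kappa))$, whose square is at most $\Delta$. By Lagrange's identity,
\[
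\Theta_k\hat v_k-\hat m_k^2\le\frac{\alpha^2}{1+\alpha}\cdot\frac{(K-1)\kappa^2}{1+\kappa}\,\Delta=(K-1)\alpha^2\kappa^2(\Theta_k-\Theta_l).
\]
Now $(K-1)\alpha^2\kappa^2<\alpha\kappa<\hat m_l(0)$ and $\Theta_l<\hat m_l(0)\le\hat m_l(t)\le\hat m_k(t)$. So the right side is less than $\hat m_k^2(\Theta_k-\Theta_l)/\Theta_l$, which gives $\hat v_k/\hat m_k^2<1/\Theta_l$. Compactness makes the gap uniform. Finally, $\Psi_{kj}=\hat m_j(0)^2/\hat v_j(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Suppose $d$ is bounded along a subsequence. Then $a=0$ with probability bounded below, given any labels and training rows. So the error of every classifier is bounded below.

Now let $d\to\infty$. If $\lambda\log n\to0$, use Theorem~\ref{thm:sparse} and Lemma~\ref{lem:ineq}. If $\lambda\log n\to\infty$, use Theorem~\ref{thm:mid}(b), noting that $M_{kk}-M_{kl}=\Delta/K$. It remains to treat $\lambda\asymp1/\log n$, where $\eta\asymp\lambda$. We use Lemma~\ref{lem:poi}. In every case below $T\ge c\lambda$, so \eqref{eq:star} holds.

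\emph{Off the event $\mathcal U$.} Only $O(n\lambda^2)=o(s)$ vertices lie above level 1, so $r_0=1$ and $\vartheta\ge c$. By \eqref{eq:two}, $T\ge c\lambda$. Inequality \eqref{eq:lr} holds for $r\ge1$, and gives $T_k\ge(1+c)T_l$ as before. For every class $j$ we have $\bar c_j=O(1)$ and
\[
\Sigma_j\one=\frac K{d^2}\sum_{i\in S_j}(\bc_i-\bar\bc_j)(c_i-1)=O(\lambda).
\]
So Lemma~\ref{lem:red}(c) applies.

\emph{On the event $\mathcal U$.} Here $r_0=0$ and $\vartheta=O(\lambda)$. Up to errors $O(n^{1-c})$,
\[
|S_j|=\frac nK\big(1-(1-\vartheta)e^{-\lambda M_{kj}}\big),\qquad
\sum_{S_j}\bc_i=\frac{n\lambda}K\mu_j,\qquad
\sum_{S_j}\bc_i\bc_i^T=\frac{n\lambda}K\big(\diag(\mu_j)+\lambda\mu_j\mu_j^T\big).
\]
So, up to errors $O(n^{-c})$, we have $\Pi=\diag(\pi)$ and
\[
\Sigma_j=\diag(\mu_j)-\frac{\mu_j\mu_j^T}{M_{kj}+\zeta_j},\qquad
\zeta_j=\frac1\lambda\Big(\frac{e^{\lambda M_{kj}}}{1-\vartheta}-1-\lambda M_{kj}\Big).
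\]
These errors change $T_j,m_j,v_j$ by $O(n^{-c})$. This is negligible in what follows, so we compute with the displayed matrices. The value $\zeta_l$ is the same for all $l\ne k$. Using $e^t\ge1+t+t^2/2$ and differentiating in $M_{kj}$, we get
\[
c\lambda\le\zeta_l\le C,\qquad c\lambda\le\zeta_k-\zeta_l\le C\lambda .
\]
Also $\Sigma_j\one=\mu_j\zeta_j/(M_{kj}+\zeta_j)$, so $T\asymp\zeta_k\asymp\zeta_l$.

If $\zeta_k/\zeta_l\ge M_{kk}/M_{kl}$, then $\zeta_l=O(\lambda)$. In that case $T_j=(1+o(1))\zeta_j$ and $\Sigma_j\one=O(\lambda)$, and Lemma~\ref{lem:red}(c) applies again.

Suppose instead that $\zeta_k/\zeta_l<M_{kk}/M_{kl}$, and consider the equation
\begin{equation}\label{eq:t}
K\zeta_kt=\hat m_k(t)-(\zeta_k/\zeta_l)\,\hat m_l(t).
\end{equation}
Its right side is positive at $0$ and decreasing, so there is a root $t>0$. Since $\zeta_k>\zeta_l$, this root has $\hat m_k(t)\ge\hat m_l(t)$, that is, $t\le t_0$. Define
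\[
\varsigma=\Big(2+\frac{\hat m_l(t)}{K\zeta_l}\Big)^{-1},\qquad
\omega_j=1-2\varsigma+\varsigma t\,1_{\{j=k\}},\qquad
\gamma_h=1-\varsigma+\frac{\varsigma t}2B_{kh}.
\]
We check that this is the vector $\gamma$ of Lemma~\ref{lem:red}. We have $\gamma_h-\omega_j=\varsigma b_{jh}$. By \eqref{eq:t} and the choice of $\varsigma$, for every class $j$,
\[
\zeta_j\omega_j=\varsigma\hat m_j(t)/K=\sum_h\mu_j(h)(\gamma_h-\omega_j).
\]
Hence $\omega_j=\mu_j^T\gamma/(M_{kj}+\zeta_j)$, and so $(\Sigma_j\gamma)_h=\varsigma\mu_j(h)b_{jh}$. Summing over $j$ gives $(\Sigma\gamma)_h=\varsigma\pi_h(1-tB_{kh}/2)=\pi_h(1-\gamma_h)$, as required.

It follows that $m_j=\varsigma\hat m_j/K=\zeta_j\omega_j$ and $v_j=\varsigma^2\hat v_j/K+\omega_jm_j$. Therefore
\[
\frac{v_j}{m_j^2}=\frac1{\zeta_j}+K\frac{\hat v_j(t)}{\hat m_j(t)^2}.
\]
Both terms favor class $k$. By Lemma~\ref{lem:ineq} and the bounds on $\zeta_l$ and $\zeta_k-\zeta_l$,
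\[
\frac{v_l/m_l^2}{v_k/m_k^2}-1\ \ge\ c\Big(\frac\lambda{\zeta_l}+\zeta_l\Big)\ \ge\ c\sqrt\lambda .
\]
Since $\varsigma\asymp\zeta_l$, all $m_j$ and $v_j$ are positive and of order $T$. Lemma~\ref{lem:red}(a) on $\mathcal U$ then gives $\|u\|\cos_j=(1+O_P(\lambda))\,m_j/\sqrt{v_j}$. As $\lambda\ll\sqrt\lambda$, whp the output is $k$.
\end{proof}

\end{document}
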